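# The Cost of Conflict-Preserving Preference Reductions: SETH-Tight Bounds for Enumerating Stage and Complete Claim-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In claim-augmented argumentation, the number $k$ of claims can be far smaller than the number $n$ of arguments. Bernreiter, Dvořák, Rapberger and Woltran showed that claim-sets can be enumerated in time $4^k\cdot\mathrm{poly}(n)$ under most standard semantics when one of three conflict-preserving preference reductions is applied to a well-formed framework. We examine how far this bound can be improved. For stage semantics, assuming the Strong Exponential Time Hypothesis (SETH), the base 4 is optimal for each of the three reductions, even with transitive preferences. Without preferences, base 2 suffices. The known bound does not cover complete semantics under the two reductions that introduce attacks. For this case we give an algorithm with base 3 and prove it optimal under SETH. For preferred semantics we lower the base to the optimal value 2. For semi-stable semantics we obtain base 2 for one reduction and leave a gap between $2$ and $2\sqrt2$ for the other two.

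## 1 Introduction

Many arguments may support the same conclusion. Claim-augmented argumentation frameworks (CAFs) [Dvořák and Woltran, 2020] record this by attaching a claim to each argument of an abstract framework [Dung, 1995]. A CAF is *well-formed* if the claim of an argument determines which arguments it attacks. Reasoning in well-formed CAFs can then range over sets of claims instead of sets of arguments, which makes it fixed-parameter tractable in the number $k$ of claims [Dvořák and Woltran, 2020].

Preferences between arguments interfere with this approach. They are usually resolved by a *reduction* that modifies attacks from weaker to stronger arguments [Amgoud and Cayrol, 2002; Amgoud and Vesic, 2014; Kaci et al., 2018], and the result need not be well-formed. Bernreiter et al. [2022] compared four such reductions. Three of them, Reductions 2, 3 and 4, preserve conflicts, and these retain much of the tractability of well-formed CAFs. Acceptance and verification stay in the same complexity classes, and claim-sets can be enumerated in time $O^*(4^k)$, where $O^*$ hides factors polynomial in the number of arguments. The exception is complete semantics under Reductions 2 and 4, for which verification is NP-complete and no enumeration bound was given.

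There are only $2^k$ sets of claims. The factor $4^k$ arises because all pairs of candidates are compared, and one might expect this step to be avoidable. A small example indicates the obstacle.

**Example 1.** Let $a,a'$ have claim $\alpha$, let $b$ have claim $\beta$, and let $c$ have claim $\gamma$. Suppose that $b$ attacks $a$, that $c$ attacks itself, and that $c$ is in mutual attack with both $a$ and $a'$. This CAF is well-formed. Its maximal conflict-free sets are $\{a,a'\}$ and $\{a',b\}$. Both attack $c$, and only the second is a stage extension.

Now prefer $c$ to $a'$. Every reduction deletes the attack from $a'$ to $c$. The set $\{a,a'\}$ still attacks $c$ but $\{a',b\}$ does not, and both become stage extensions. Whether $c$ is attacked now expresses the condition "$\alpha$ and not $\beta$".

Thus preferences let the range of an extension test for the absence of claims. We show that such tests can evaluate a formula with almost *two* variables per claim. Our main contributions are the following.

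- **Stage semantics.** Assuming SETH, claim-sets cannot be enumerated in time $O^*((4-\varepsilon)^k)$ under any of Reductions 2, 3 and 4, even for transitive preferences. For Reductions 3 and 4, two levels of argument strength suffice. Without preferences we achieve $O^*(2^k)$, so preferences square the exponential factor.
- **Complete semantics.** Under Reductions 2 and 4, claim-sets can be enumerated in time $O^*(3^k)$. Assuming SETH, the base 3 is optimal, even for transitive preferences.
- **Preferred and semi-stable semantics.** For preferred semantics we achieve $O^*(2^k)$ under all three reductions. For semi-stable semantics we achieve $O^*(2^k)$ under Reduction 3 and $O^*(2^{3k/2})$ under Reductions 2 and 4. Only for the last bound do we lack a matching lower bound.

To our knowledge, the bounds of Bernreiter et al. were the best known for these problems, and no lower bound beyond the output size was known. Other parameters for CAFs, notably treewidth, are studied by Fichte et al. [2023].

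Our lower bounds use two known techniques. One is the splitting of a formula's variables into halves, which turns satisfiability into set containment [Williams, 2005] and makes it hard to find the maximal members of an explicitly listed family [Borassi et al., 2016]. The other is the blockwise encoding of variables [Lokshtanov et al., 2018]. The additional task here is to generate both halves from the *same* claims within a framework of polynomial size.

## 2 Preliminaries

An *argumentation framework* is a finite directed graph $(A,R)$ of arguments and attacks. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by a member of $S$. The *range* of $S$ is $S^\oplus=S\cup S^+$. The set $S$ *defends* $a$ if all attackers of $a$ lie in $S^+$.

**Definition 1.** A set $S$ is *conflict-free* ($\mathit{cf}$) if $S\cap S^+=\emptyset$. A conflict-free set is

- *admissible* ($\mathit{adm}$) if it defends its members, and *complete* ($\mathit{com}$) if it defends exactly its members;
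- *stable* ($\mathit{stb}$) if its range is $A$;
- *naive*, respectively *preferred* ($\mathit{prf}$), if it is a $\subseteq$-maximal conflict-free, respectively admissible, set;
- *stage* ($\mathit{stg}$) if its range is $\subseteq$-maximal among those of conflict-free sets;
- *semi-stable* ($\mathit{sem}$) if it is admissible and its range is $\subseteq$-maximal among those of admissible sets.

We use the standard inclusions $\mathit{stb}\subseteq\mathit{sem}\subseteq\mathit{prf}\subseteq\mathit{com}$ and $\mathit{stb}\subseteq\mathit{stg}\subseteq\mathit{naive}$.

**Definition 2.** A *CAF* $(A,R,\mathrm{cl})$ is a framework with a map $\mathrm{cl}$ from arguments to claims. It is *well-formed* (a wfCAF) if arguments with equal claims have equal sets of targets. A *PCAF* $F=(A,R,\mathrm{cl},\succ)$ is a wfCAF with an asymmetric relation $\succ$ on $A$. We write $K=\mathrm{cl}(A)$ and $k=|K|$.

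**Definition 3.** An attack $(a,b)\in R$ is *critical* if $b\succ a$. For $i\in\{1,2,3,4\}$, the CAF $\mathcal R_i(F)$ keeps all non-critical attacks and deletes every critical $(a,b)$ with $(b,a)\in R$. A critical $(a,b)$ with $(b,a)\notin R$ is

- deleted if $i=1$;
- replaced by $(b,a)$ if $i=2$;
- kept if $i=3$;
- kept, with $(b,a)$ added, if $i=4$.

For a semantics $\sigma$, the *claim-sets* of $F$ are $\sigma_p^i(F)=\{\mathrm{cl}(S)\mid S\in\sigma(\mathcal R_i(F))\}$.

From now on $i\in\{2,3,4\}$. Extensions, defense and ranges refer to $\mathcal R_i(F)$. A wfCAF is treated as a PCAF with empty preferences. In contrast, the following notation always refers to the *original* attacks:
$$\mathrm{att}(a)=\{\mathrm{cl}(b)\mid (b,a)\in R\},\qquad \mathrm{att}(S)=\bigcup_{a\in S}\mathrm{att}(a).$$
By well-formedness, $(b,a)\in R$ iff $\mathrm{cl}(b)\in\mathrm{att}(a)$. We can therefore specify a wfCAF by listing $\mathrm{cl}$ and $\mathrm{att}$.

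Reductions 2, 3 and 4 do not change which pairs of arguments are joined by an attack. Hence $S$ is conflict-free iff $\mathrm{cl}(S)\cap\mathrm{att}(S)=\emptyset$. Following Dvořák and Woltran [2020] and Bernreiter et al. [2022], for $D\subseteq K$ put
$$E_1(D)=\{a\in A\mid \mathrm{cl}(a)\in D,\ \mathrm{att}(a)\cap D=\emptyset\}.$$
This set is conflict-free. It has a greatest admissible subset $E_*(D)$, obtained in polynomial time by repeatedly discarding undefended arguments.

**Proposition 1** (Bernreiter et al., 2022, Appendix B). *For $i\in\{2,3,4\}$, the set $\sigma_p^i(F)$ can be enumerated in time $O^*(2^k)$ if $\sigma\in\{\mathit{cf},\mathit{adm},\mathit{naive},\mathit{stb}\}$, and in time $O^*(4^k)$ if $\sigma\in\{\mathit{prf},\mathit{sem},\mathit{stg}\}$. For $i=3$, time $O^*(2^k)$ also suffices for $\mathit{com}$ and $\mathit{prf}$.*

All algorithms in this paper are deterministic and may use exponential space. *SETH* [Impagliazzo and Paturi, 2001] asserts that there is no $\theta<2$ such that, for every $q$, satisfiability of $q$-CNF formulas with $N$ variables is decidable in time $O(\theta^N)$. Polynomial factors can be absorbed by slightly increasing $\theta$. Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant, and a *$t$-subset* is a subset of size $t$.

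## 3 Stage Semantics

We first show that pairwise comparisons are unnecessary in the absence of preferences. The tool is the usual dynamic program over the subset lattice (see, e.g., Björklund et al. [2007]).

**Lemma 1.** *Suppose we are given a family $\mathcal S$ of at most $2^k$ sets of arguments, and sets $Q(T)\subseteq K$ such that, for all $S,T\in\mathcal S$,*
$$S^\oplus\subseteq T^\oplus\iff \mathrm{cl}(S)\subseteq Q(T).$$
*Then the members of $\mathcal S$ with $\subseteq$-maximal range can be found in time $O^*(2^k)$.*

*Proof.* For $D\subseteq K$, let $\mu(D)$ be the largest $|T^\oplus|$ over all $T\in\mathcal S$ with $D\subseteq Q(T)$, or $-1$ if there is no such $T$. It is the maximum of $-1$, the values $|T^\oplus|$ with $Q(T)=D$, and the values $\mu(D\cup\{c\})$ for $c\in K\setminus D$. We can thus tabulate $\mu$ in order of decreasing $|D|$. A set $S\in\mathcal S$ has maximal range iff $\mu(\mathrm{cl}(S))=|S^\oplus|$. ∎

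**Proposition 2.** *The stage claim-sets of a wfCAF can be enumerated in time $O^*(2^k)$.*

*Proof.* Let $\mathcal S$ consist of the sets $E_1(D)$ with $\mathrm{cl}(E_1(D))=D$. Every conflict-free $S$ is contained in $E_1(\mathrm{cl}(S))\in\mathcal S$. So the stage extensions are the members of $\mathcal S$ with maximal range.

The range of $S\in\mathcal S$ consists of all $a$ such that $\mathrm{cl}(S)$ meets $\{\mathrm{cl}(a)\}\cup\mathrm{att}(a)$. Hence Lemma 1 applies with $Q(T)=K\setminus(\mathrm{cl}(U)\cup\mathrm{att}(U))$, where $U=A\setminus T^\oplus$. ∎

We turn to the lower bound. Our framework has two modes, marked by claims $\lambda$ and $\rho$. The remaining accepted claims encode an assignment to one half of the variables in mode $\lambda$, and to the other half in mode $\rho$.

Let $\varphi$ be a $q$-CNF formula, $q\ge3$, with $m$ clauses. Its variables are partitioned into blocks $X_1,\dots,X_g,Y_1,\dots,Y_g$, each of size $h\geq1$. Put $X=\bigcup_jX_j$ and $Y=\bigcup_jY_j$. We assume that $\varphi$ contains the clause $\xi\lor y\lor\neg y$ for every literal $\xi$ over $X$, where $y\in Y$ is fixed. Adding these tautologies does not change the models.

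Let $t$ be least with $\binom{2t}{t}\ge2^h$. Take disjoint sets $K_1,\dots,K_g$ of $2t$ claims each, and let $K_0$ be their union. To each $t$-subset $V\subseteq K_j$ attach an assignment $x_V$ to $X_j$ and an assignment $y_V$ to $Y_j$, so that every assignment to either block occurs.

Call $Z\subseteq K_0$ *small* if $|Z\cap K_j|\le t$ for all $j$, and *full* if equality holds for all $j$. A full $Z$ determines, block by block, assignments $x_Z$ to $X$ and $y_Z$ to $Y$.

**Definition 4.** The PCAF $F_\varphi$ has the following arguments.

| argument | $\mathrm{cl}$ | $\mathrm{att}$ |
|---|---|---|
| $a_{V,c}$ | $c$ | $K_j\setminus V$ |
| $\ell$ | $\lambda$ | $\{\rho,\bot\}$ |
| $\ell_{C,P}$ | $\lambda$ | $\{\rho,\bot\}\cup\bigcup_{j\in J_C}(K_j\setminus V_j)$ |
| $r$ | $\rho$ | $\{\lambda,\bot\}$ |
| $r_{C,j,V}$ | $\rho$ | $\{\lambda,\bot\}\cup(K_j\setminus V)$ |
| $d_C$ | $\bot$ | $\{\lambda,\rho,\bot\}$ |
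| $d$ | $\bot$ | $\{\rho,\bot\}$ |

Here $C$ ranges over the clauses, and $J_C$ is the set of $j$ such that a variable of $X_j$ occurs in $C$. The other indices range as follows.

- In the *code arguments* $a_{V,c}$, the set $V$ is a $t$-subset of some $K_j$, and $c\in V$.
- In $\ell_{C,P}$, the tuple $P=(V_j)_{j\in J_C}$ consists of $t$-subsets $V_j\subseteq K_j$ such that no $x_{V_j}$ satisfies a literal of $C$. If $J_C=\emptyset$, then $P$ is the empty tuple.
- In $r_{C,j,V}$, we have $V\subseteq K_j$, and either $|V|=t-1$, or $|V|=t$ and $y_V$ satisfies a literal of $C$.

The preferences are $d_C\succ e$ for every argument $e$ with claim $\lambda$ or $\rho$ that does not carry the index $C$.

There is no chain $e\succ e'\succ e''$, so $\succ$ is transitive. Every preference relates two mutually attacking arguments. Hence all reductions give the same result: among the arguments with claim $\lambda$ or $\rho$, exactly those with index $C$ still attack $d_C$, and nothing else changes. There are $k=2tg+3$ claims. For fixed $h$ and $q$, the construction takes polynomial time, since $|J_C|\le q$.

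**Lemma 2.** *Every member of $\mathit{stg}_p^i(F_\varphi)$ has the form $Z\cup\{\lambda\}$ or $Z\cup\{\rho\}$ with $Z$ small. Moreover, for $Z\subseteq K_0$, we have $Z\cup\{\lambda\}\in\mathit{stg}_p^i(F_\varphi)$ iff $Z$ is full and $x_Z$ does not extend to a model of $\varphi$.*

*Proof.* For small $Z$ put $S_Z^\lambda=E_1(Z\cup\{\lambda\})$ and $S_Z^\rho=E_1(Z\cup\{\rho\})$. These sets contain $\ell$ and $r$, respectively. Both contain $a_{V,c}$ whenever $c\in Z\cap K_j\subseteq V$. Their claims are therefore exactly $Z\cup\{\lambda\}$ and $Z\cup\{\rho\}$.

Let $S$ be conflict-free. It has no argument with claim $\bot$, as these attack themselves, and it does not have both claims $\lambda$ and $\rho$. If $a_{V,c}\in S$ with $V\subseteq K_j$, then $\mathrm{cl}(S)\cap K_j\subseteq V$. Thus $Z=\mathrm{cl}(S)\cap K_0$ is small. We have $S\subseteq S_Z^\rho$ if $\rho\in\mathrm{cl}(S)$, and $S\subseteq S_Z^\lambda$ otherwise. Consequently, the stage extensions are those sets $S_Z^\lambda,S_Z^\rho$ whose range is maximal within this family. This proves the first assertion.

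The ranges have four properties.

**(a)** *Both ranges contain all arguments with claim $\lambda$ or $\rho$.* In $S_Z^\lambda$, the argument $\ell$ attacks all arguments with claim $\rho$. An argument with claim $\lambda$ outside $S_Z^\lambda$ has a claim from $Z$ in its set $\mathrm{att}$, so a code argument of $S_Z^\lambda$ attacks it. The case of $S_Z^\rho$ is symmetric.

**(b)** *Both ranges contain the same code arguments, and they contain all of them iff $Z$ is full.* Indeed, for $V\subseteq K_j$, the argument $a_{V,c}$ is missing from either range exactly when $Z\cap K_j\subseteq V\setminus\{c\}$.

**(c)** *The argument $d$ is in the range of $S_Z^\rho$ but not of $S_Z^\lambda$.* This is immediate from $\mathrm{att}(d)$.

**(d)** *If $Z$ is full, then $S_Z^\lambda$ attacks $d_C$ iff $x_Z$ satisfies no literal of $C$, and $S_Z^\rho$ attacks $d_C$ iff $y_Z$ satisfies some literal of $C$. If $Z$ is not full, then $S_Z^\rho$ attacks every $d_C$.* To see this, note that $Z$ avoids $K_j\setminus V$ iff $Z\cap K_j\subseteq V$. For full $Z$ and $|V|\le t$, this means $V=Z\cap K_j$, which gives the first statement. If $Z$ is not full, some $Z\cap K_j$ lies in a $(t-1)$-subset $V\subseteq K_j$. Then $r_{C,j,V}\in S_Z^\rho$ for every $C$.

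If $Z$ is not full, (a)–(d) show that $S_Z^\rho$ has strictly larger range than $S_Z^\lambda$.

Now let $Z$ be full. By (b), we need only compare $S_Z^\lambda$ with $S_{Z'}^\lambda$ and $S_{Z'}^\rho$ for full $Z'$. Suppose its range is contained in that of $S_{Z'}^\lambda$. Applying (d) to the tautologies shows that every literal false under $x_Z$ is false under $x_{Z'}$. Hence $x_Z=x_{Z'}$, and the ranges are equal.

On the other hand, the range of $S_Z^\lambda$ is contained in that of $S_{Z'}^\rho$ iff $y_{Z'}$ satisfies every clause in which $x_Z$ satisfies no literal. This says that $(x_Z,y_{Z'})$ is a model of $\varphi$. By (c), such a containment is strict. Every assignment to $Y$ equals some $y_{Z'}$, and the result follows. ∎

We obtain that Proposition 1 is optimal for stage semantics.

**Proposition 3.** *Let $i\in\{2,3,4\}$. Unless SETH fails, $\mathit{stg}_p^i(F)$ cannot be enumerated in time $O^*((4-\varepsilon)^k)$, even for transitive preferences. The same holds for counting the stage claim-sets that contain a given claim.*

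*Proof.* It suffices to treat counting. Since $4^t/(2t+1)\le\binom{2t}{t}\le4^t$, we have $t/h\to1/2$ as $h\to\infty$. Fix $h$, depending only on $\varepsilon$, such that
$$\theta=(4-\varepsilon)^{t/h}<2.$$

Given a $q$-CNF formula with $N$ variables, add fewer than $2h$ unused variables to reach a total of $2gh$. Add the tautologies and construct $F_\varphi$. By Lemma 2, $\varphi$ is satisfiable iff fewer than $\binom{2t}{t}^g$ stage claim-sets contain $\lambda$. The assumed algorithm decides this in time
$$(4-\varepsilon)^{2tg+3}\,\mathrm{poly}(N)=\theta^N\mathrm{poly}(N).$$
As $\theta$ is independent of $q$, SETH fails. ∎

Together with Proposition 2, this limits attempts to compile preferences away. Under SETH, no polynomial-time translation maps each PCAF $F$ to a wfCAF with at most $(2-\varepsilon)k$ claims whose stage claim-sets, restricted to $K$, are exactly $\mathit{stg}_p^i(F)$.

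For two of the reductions, very coarse preferences are enough. Call $\succ$ *two-level* if $A$ is partitioned into strong and weak arguments, and $a\succ b$ holds iff $a$ is strong and $b$ is weak.

**Proposition 4.** *For $i\in\{3,4\}$, the SETH lower bounds of Proposition 3 hold even for two-level preferences.*

The proof, given in Appendix A, identifies each clause by a pair taken from $O(\sqrt m)$ additional claims.

The construction also applies to acceptance. A claim is *credulously* accepted if it lies in some claim-set, and *skeptically* accepted if it lies in all of them.

**Proposition 5.** *Let $i\in\{2,3,4\}$. Suppose credulous or skeptical acceptance under $\mathit{stg}_p^i$ is decidable in time $O^*((4-\varepsilon)^k)$ for transitive preferences. Then there is $\theta<2$ such that, for every $q$, formulas $\forall X\exists Y\varphi$ with $\varphi$ in $q$-CNF and $|X|=|Y|=N/2$ can be evaluated in time $O(\theta^N)$.*

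*Proof.* Choose $h$ as above, pad both $X$ and $Y$ to size $gh$, and add the tautologies. By Lemma 2, $\forall X\exists Y\varphi$ is true iff $\lambda$ is not credulously accepted in $F_\varphi$, and this holds iff $\rho$ is skeptically accepted. The running time is bounded as in Proposition 3. ∎

We know of no such algorithm for quantified formulas. Its nonexistence is an analogue of the Hitting Set hypothesis [Abboud et al., 2016; see also Bringmann and Chaudhury, 2019]. We do not claim that it follows from SETH.

**Remark.** Base 2 is an unconditional lower bound for enumeration under all eight semantics. The code arguments alone form a wfCAF with $k=2tg$ claims and, for fixed $t$, with $O(k)$ arguments. By the calculation in (b), each full $Z$ is a stable claim-set of this wfCAF. There are $\binom{2t}{t}^{k/(2t)}$ such sets, which for sufficiently large fixed $t$ is not $O^*((2-\varepsilon)^k)$.

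## 4 Complete Semantics

The previous construction uses conflict-free sets that leave some of their attackers unattacked. Admissible sets cannot do this, and so what they attack is determined by two sets of claims. For $D,B\subseteq K$ let
$$\Gamma(D,B)=\{a\in A\mid \mathrm{att}(a)\cap D\ne\emptyset\ \text{ or }\ \mathrm{cl}(a)\in B\}.$$

**Lemma 3.** *If $S$ is admissible, then $S^+=\Gamma(\mathrm{cl}(S),\mathrm{att}(S))$. For $i=3$, also $S^+=\Gamma(\mathrm{cl}(S),\emptyset)$.*

*Proof.* The set $\Gamma(\mathrm{cl}(S),\mathrm{att}(S))$ consists of the arguments joined to a member of $S$ by an attack in either direction. It is the same before and after the reduction. It contains $S^+$, and admissibility gives the converse inclusion. Reduction 3 adds no attacks, so in that case $S^+\subseteq\Gamma(\mathrm{cl}(S),\emptyset)\subseteq\Gamma(\mathrm{cl}(S),\mathrm{att}(S))=S^+$. ∎

This yields fixed-parameter tractability in the case omitted from Proposition 1.

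**Proposition 6.** *For $i\in\{2,4\}$, the framework $\mathcal R_i(F)$ has at most $3^k$ complete extensions. These extensions, and hence $\mathit{com}_p^i(F)$, can be enumerated in time $O^*(3^k)$.*

*Proof.* For each of the $3^k$ pairs of disjoint sets $D,B\subseteq K$, form the set of arguments all of whose attackers lie in $\Gamma(D,B)$, and test whether it is complete. By Lemma 3, each complete $S$ is found for the pair $(\mathrm{cl}(S),\mathrm{att}(S))$. ∎

For a matching lower bound, each claim must carry three states. We use two devices from Bernreiter et al. [2022, Propositions 8 and 14]: a four-cycle created by preferences, and an argument that must remain undefended because its claim is unwanted.

**Example 2.** Let $a,a'$ share one claim and $b,b'$ another. Let both $a$ and $a'$ attack both $b$ and $b'$, and put $b\succ a'$ and $b'\succ a$. Reduction 2 produces the cycle $a\to b\to a'\to b'\to a$. Reduction 4 produces this cycle and also retains the original attacks. In both cases the complete extensions are $\{a,a'\}$, $\{b,b'\}$ and $\emptyset$. Since $b,b'$ originally attack nothing, independent copies of this framework can share the second claim. Thus $k$ claims can give $3^{k-1}$ complete extensions.

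Let $\varphi$ be a $q$-CNF formula whose variables are partitioned into blocks $X_1,\dots,X_g$ of size $h\ge1$. Define $J_C$ as before. Let $t$ now be least with $(3t)!/(t!)^3\ge2^h$. Take disjoint sets $K_1,\dots,K_g$ of $3t$ claims each, with union $K_0$. Let every ordered pair $(V_j,W_j)$ of disjoint $t$-subsets of $K_j$ encode an assignment to $X_j$, so that all assignments occur.

A pair $(V,W)$ is *forbidden* if, for some clause $C$,
$$V=\bigcup_{j\in J_C}V_j,\qquad W=\bigcup_{j\in J_C}W_j,$$
where the pairs $(V_j,W_j)$ encode assignments that together falsify $C$.

**Definition 5.** The PCAF $G_\varphi$ has the following arguments.

| argument | indices | $\mathrm{cl}$ | $\mathrm{att}$ |
|---|---|---|---|
| $a_c,a'_c$ | $c\in K_0$ | $c$ | $\emptyset$ |
| $b_c,b'_c$ | $c\in K_0$ | $\delta$ | $\{c\}$ |
| $s_c$ | $c\in K_0$ | $\bot$ | $\{c,\beta,\bot\}$ |
| $f_{V,W}$ | $(V,W)$ forbidden | $\beta$ | $W$ |
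| $w_W$ | $W$ a $t$-subset of $K_j$ | $\gamma_j$ | $W$ |
| $u_Q$ | $Q=\{\gamma_j\}$, or $Q$ a $(2t+1)$-subset of $K_j$ | $\eta$ | $Q\cup\{\eta\}$ |
| $z$ | | $\alpha$ | $\{\eta\}$ |

The preferences are $b_c\succ a'_c$ and $b'_c\succ a_c$ for all $c\in K_0$, and $s_c\succ f_{V,W}$ whenever $c\in V$.

Again there are no preference chains, so $\succ$ is transitive. We have $k\le(3t+1)g+5$, and the construction takes polynomial time for fixed $h,q$. Every preference opposes a one-directional attack. After Reduction $i\in\{2,4\}$, the attackers are therefore as follows.

- The only attacker of $a_c$ is $b'_c$, and that of $a'_c$ is $b_c$.
- The attackers of $b_c$ are $a_c$ and, if $i=4$, also $a'_c$. The case of $b'_c$ is symmetric.
- The attackers of $w_W$ are the $a_c,a'_c$ with $c\in W$.
- The attackers of $f_{V,W}$ are the $a_c,a'_c$ with $c\in W$ and the $s_c$ with $c\in V$.
- The argument $s_c$ is attacked by $a_c$, $a'_c$ and itself. Its other attackers have claim $\beta$ or $\bot$.
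- The attackers of $u_Q$ and $z$ are unchanged. In particular, each $u_Q$ attacks itself and $z$.

**Lemma 4.** *For $i\in\{2,4\}$, the formula $\varphi$ is satisfiable iff some member of $\mathit{com}_p^i(G_\varphi)$ contains $\alpha$ but not $\beta$.*

*Proof.* Let $S$ be complete, with $\alpha\in\mathrm{cl}(S)$ and $\beta\notin\mathrm{cl}(S)$. Since $S$ defends $z$, it attacks every $u_Q$. Since $\eta\notin\mathrm{cl}(S)$, the set $\mathrm{cl}(S)$ meets every $Q$. So it contains each $\gamma_j$ and at least $t$ claims from each $K_j$.

Choose a $t$-subset $V_j\subseteq\mathrm{cl}(S)\cap K_j$ and a set $W_j\subseteq K_j$ with $w_{W_j}\in S$. They are disjoint because $S$ is conflict-free. The set $S$ attacks $s_c$ for every $c\in V_j$. As it defends $w_{W_j}$, it also attacks $a_c,a'_c$ for every $c\in W_j$. If the assignment encoded by the pairs $(V_j,W_j)$ falsified a clause, then $S$ would defend the corresponding $f_{V,W}$. Completeness would give $\beta\in\mathrm{cl}(S)$. Hence this assignment is a model.

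Conversely, let pairs $(V_j,W_j)$ encode a model. Put $V^*=\bigcup_jV_j$, $W^*=\bigcup_jW_j$, and
$$S=\{a_c,a'_c\mid c\in V^*\}\cup\{b_c,b'_c\mid c\in W^*\}\cup\{w_{W_1},\dots,w_{W_g},z\}.$$
This set is conflict-free, since $\mathrm{att}(S)=W^*\cup\{\eta\}$ is disjoint from $\mathrm{cl}(S)$. Each of $b_c,b'_c,s_c$ lies in $S^+$ iff $c\in V^*$. Each of $a_c,a'_c$ lies in $S^+$ iff $c\in W^*$. Every $u_Q$ lies in $S^+$, because $\gamma_j\in\mathrm{cl}(S)$ and every $(2t+1)$-subset of $K_j$ meets $V_j$. The list of attackers now shows that $S$ is admissible.

It remains to check that $S$ defends nothing else.

- It defends $a_c$ or $a'_c$ only if $c\in V^*$, and $b_c$ or $b'_c$ only if $c\in W^*$.
- It defends $w_W$ only if $W\subseteq W^*$, that is, only if $W$ is one of the $W_j$.
- It defends no $s_c$ or $u_Q$, since a conflict-free set never defends a self-attacking argument.
- If it defended $f_{V,W}$, then $V\subseteq V^*$ and $W\subseteq W^*$. By cardinality, $(V,W)$ would agree with $(V_j,W_j)$ on every block of the clause that makes it forbidden. The model would then falsify this clause.

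Thus $S$ is complete, and its claims include $\alpha$ but not $\beta$. ∎

**Proposition 7.** *Let $i\in\{2,4\}$. Unless SETH fails, $\mathit{com}_p^i(F)$ cannot be enumerated in time $O^*((3-\varepsilon)^k)$, even for transitive preferences. The same holds for deciding whether some complete claim-set contains one given claim and avoids another.*

*Proof.* We have $27^t/(3t+1)^2\le(3t)!/(t!)^3\le27^t$. Hence $(3t+1)/h\to1/\log_23$ as $h\to\infty$. Fix $h$ such that $\theta=(3-\varepsilon)^{(3t+1)/h}<2$. Pad a given $q$-CNF formula with $N$ variables to $gh<N+h$ variables. By Lemma 4, either assumed algorithm decides its satisfiability in time $\theta^N\mathrm{poly}(N)$, with $\theta$ independent of $q$. ∎

## 5 Preferred and Semi-Stable Semantics

For the remaining two semantics, the base 4 can be lowered. For conflict-free $S$ let
$$I(S)=\{D\mid \mathrm{cl}(S)\subseteq D\subseteq K\setminus\mathrm{att}(S)\}.$$
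This interval has $2^{\mathrm{fr}(S)}$ elements, where $\mathrm{fr}(S)=k-|\mathrm{cl}(S)|-|\mathrm{att}(S)|$. The next lemma replaces the maximality test by counting. It parallels the known fact that a minimal trap space of a Boolean network is generated by each of its points (see, e.g., Moon et al. [2022]).

**Lemma 5.** *An admissible set $S$ is preferred iff exactly $2^{\mathrm{fr}(S)}$ sets $D\subseteq K$ satisfy $E_*(D)=S$.*

*Proof.* For admissible $S$,
$$S\subseteq E_*(D)\iff S\subseteq E_1(D)\iff D\in I(S).$$
The stated condition thus says that $E_*(D)=S$ for all $D\in I(S)$. If $S$ is preferred, this holds by maximality. Conversely, assume it holds, and let $T\supseteq S$ be admissible. Then $\mathrm{cl}(T)\in I(T)\subseteq I(S)$, so $T\subseteq E_*(\mathrm{cl}(T))=S$. ∎

**Proposition 8.** *For $i\in\{2,3,4\}$, the preferred extensions of $\mathcal R_i(F)$, and hence $\mathit{prf}_p^i(F)$, can be enumerated in time $O^*(2^k)$.*

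*Proof.* Compute $E_*(D)$ for all $D\subseteq K$, sort the results, and apply Lemma 5 to their multiplicities. Every preferred extension occurs in the list, by the same lemma. ∎

The multiplicities sum to $2^k$, so we also obtain
$$\sum_{S\in\mathit{prf}(\mathcal R_i(F))}2^{\mathrm{fr}(S)}\le2^k.\tag{1}$$

Every admissible set is contained in a preferred one. The semi-stable extensions are therefore the preferred extensions whose range is maximal among preferred extensions. These ranges can be compared on the level of claims.

**Lemma 6.** *Let $S$ be admissible, let $T$ be complete, and put $U=A\setminus T^\oplus$. Then $S^\oplus\subseteq T^\oplus$ iff*
$$\mathrm{cl}(S)\cap\mathrm{att}(U)=\emptyset\quad\text{and}\quad\mathrm{att}(S)\cap\mathrm{cl}(U)=\emptyset.$$
*For $i=3$, the second condition may be omitted.*

*Proof.* By Lemma 3, the conditions say that $S^+\cap U=\emptyset$. It remains to show that this implies $S\cap U=\emptyset$. Suppose $a\in S\cap U$. Since $T$ is complete and $a\notin T$, some attacker $b$ of $a$ lies outside $T^+$. Since $a\notin T^+$, also $b\notin T$. Thus $b\in U$. But $S$ defends $a$, so $b\in S^+$, a contradiction. ∎

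**Proposition 9.** *The set $\mathit{sem}_p^i(F)$ can be enumerated in time $O^*(2^k)$ for $i=3$, and in time $O^*(2^{3k/2})$ for $i\in\{2,4\}$.*

*Proof.* For $i=3$, compute the preferred extensions by Proposition 8. By Lemma 6, we can apply Lemma 1 to them with $Q(T)=K\setminus\mathrm{att}(A\setminus T^\oplus)$. The case $i\in\{2,4\}$ combines (1) with a meet-in-the-middle argument and is proved in Appendix A. ∎

Table 1 collects the results.

| | $\mathit{cf},\mathit{adm},\mathit{naive},\mathit{stb}$ | $\mathit{prf}$ | $\mathit{sem}$ | $\mathit{com}$ | $\mathit{stg}$ |
|---|:-:|:-:|:-:|:-:|:-:|
| no preferences | 2 | 2 | 2 | 2 | 2 |
| $i=3$ | 2 | 2 | 2 | 2 | **4** |
| $i\in\{2,4\}$ | 2 | 2 | between $2$ and $2\sqrt2$ | **3** | **4** |

*Table 1: Optimal base $\theta$ for enumerating claim-sets in time $O^*(\theta^k)$. The lower bounds in bold assume SETH, and the others are unconditional. All entries also hold for transitive preferences.*

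## 6 Conclusion

We asked how far the $O^*(4^k)$ enumeration bound for conflict-preserving reductions can be improved. Assuming SETH, it is optimal for exactly one of the eight semantics, namely stage. Complete semantics under Reductions 2 and 4 is fixed-parameter tractable as well, with optimal base 3 under the same hypothesis.

These results refine the comparison of Bernreiter et al. [2022], in which Reduction 3 has the same complexity classification as well-formed CAFs. Measured by the base, Reduction 3 indeed costs nothing for seven semantics. For stage semantics, under SETH, dividing the arguments into strong and weak ones already raises the exponential factor from $2^k$ to $4^k$.

We have not determined the base for semi-stable semantics under Reductions 2 and 4. It also remains open whether the lower bounds 3 and 4 persist without self-attacking arguments, which both constructions use.

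## A Proofs

### A.1 Proof of Proposition 4

We modify $F_\varphi$. Let $p=\lceil\sqrt m\rceil$, and give the clauses distinct addresses $(u_C,v_C)\in\{1,\dots,p\}^2$. Replace the claims $\lambda,\rho,\bot$ by the sets
$$K_\lambda=\{\lambda_1,\dots,\lambda_p\},\quad K_\rho=\{\rho_1,\dots,\rho_p\},\quad K_\bot=\{\bot_1,\dots,\bot_p\}.$$
Replace each of $\ell,r$ by $p$ copies $\ell^u,r^u$. The code arguments and all sets $\mathrm{att}(a)\cap K_0$ remain as in Definition 4. The rest is given by the following table.

| argument | $\mathrm{cl}$ | $\mathrm{att}\setminus K_0$ |
|---|---|---|
| $\ell^u$ | $\lambda_u$ | $K_\rho\cup K_\bot$ |
| $\ell_{C,P}$ | $\lambda_{u_C}$ | $K_\rho\cup(K_\bot\setminus\{\bot_{v_C}\})$ |
| $r^u$ | $\rho_u$ | $K_\lambda\cup K_\bot$ |
| $r_{C,j,V}$ | $\rho_{u_C}$ | $K_\lambda\cup(K_\bot\setminus\{\bot_{v_C}\})$ |
| $d_C$ | $\bot_{v_C}$ | $\{\lambda_{u_C},\rho_{u_C}\}\cup K_\bot$ |
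| $d$ | $\bot_1$ | $K_\rho\cup K_\bot$ |

The arguments $d_C$ are strong, and all others are weak.

All arguments with a claim in $K_\bot$ attack themselves, so their outgoing attacks do not contribute to the range of a conflict-free set. This includes every attack added by Reduction 4. Attacks between weak arguments are unchanged.

Now let $e$ have a claim in $K_\lambda\cup K_\rho$. After Reduction 3 or 4, it attacks $d_C$ iff $(e,d_C)\in R$ and $(d_C,e)\notin R$. Equivalently,
$$\mathrm{cl}(e)\in\{\lambda_{u_C},\rho_{u_C}\}\quad\text{and}\quad\bot_{v_C}\notin\mathrm{att}(e).$$
Since addresses are distinct, this holds iff $e$ carries the index $C$, just as in $\mathcal R_i(F_\varphi)$.

For small $Z$, put $S_Z^\lambda=E_1(Z\cup K_\lambda)$ and $S_Z^\rho=E_1(Z\cup K_\rho)$. The copies of $\ell$ and $r$ ensure that their claims are $Z\cup K_\lambda$ and $Z\cup K_\rho$. No conflict-free set has claims in both $K_\lambda$ and $K_\rho$, so every conflict-free set is again contained in one of these sets. Properties (a)–(d) hold with the same proofs, using $\ell^1,r^1$ for $\ell,r$. The proof of Lemma 2 then shows that $\varphi$ is satisfiable iff fewer than $\binom{2t}{t}^g$ stage claim-sets contain $\lambda_1$. The number of claims is $2tg+3p$.

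It remains to bound $m$. The Sparsification Lemma [Impagliazzo et al., 2001] states the following for every $q$ and $\delta>0$. In time $2^{\delta N}\mathrm{poly}(N)$, a $q$-CNF formula with $N$ variables can be rewritten as a disjunction of at most $2^{\delta N}$ $q$-CNF formulas over the same variables, each with $O(N)$ clauses. The hidden constant depends on $q$ and $\delta$.

Choose $h$ and $\theta$ as in Proposition 3, and choose $\delta$ with $2^\delta\theta<2$. Apply the modified construction to each disjunct. Padding and adding the tautologies keeps $m=O(N)$, so $p=O(\sqrt N)$. An algorithm with running time $O^*((4-\varepsilon)^k)$ would thus decide $q$-SAT in time $(2^\delta\theta)^N2^{O(\sqrt N)}$ for every $q$, contradicting SETH. ∎

### A.2 Proof of Proposition 9 for Reductions 2 and 4

Compute the family $\mathcal P$ of preferred extensions by Proposition 8. For $S\in\mathcal P$ and $c\in K$, let $\pi_c(S)$ be $1$ if $c\in\mathrm{cl}(S)$, be $0$ if $c\in\mathrm{att}(S)$, and be $\star$ otherwise.

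For $T\in\mathcal P$ with $U=A\setminus T^\oplus$, define $M_c(T)\subseteq\{0,1,\star\}$ as follows. It always contains $\star$, it contains $1$ iff $c\notin\mathrm{att}(U)$, and it contains $0$ iff $c\notin\mathrm{cl}(U)$. Lemma 6 states that
$$S^\oplus\subseteq T^\oplus\iff\pi_c(S)\in M_c(T)\ \text{ for all }c\in K.$$

Partition $K$ into $K'$ and $K''$, each of size at most $\lceil k/2\rceil$. Define sets $L_c(S)$ and $H_c(T)$ as follows.

- For $c\in K'$, let $L_c(S)=\{M\subseteq\{0,1,\star\}\mid\{\star,\pi_c(S)\}\subseteq M\}$ and $H_c(T)=\{M_c(T)\}$.
- For $c\in K''$, let $L_c(S)=\{1,\star\}$ if $\pi_c(S)=\star$, and $L_c(S)=\{\pi_c(S)\}$ otherwise. Let $H_c(T)=\{0,1\}$ if $M_c(T)=\{0,1,\star\}$, and $H_c(T)=M_c(T)$ otherwise.

In both cases $L_c(S)\cap H_c(T)\ne\emptyset$ iff $\pi_c(S)\in M_c(T)$. This is immediate except when $c\in K''$ and $\pi_c(S)=\star$. There both sides are true, because $H_c(T)$ always contains $1$ or $\star$. Hence the products $L(S)=\prod_cL_c(S)$ and $H(T)=\prod_cH_c(T)$ intersect iff $S^\oplus\subseteq T^\oplus$.

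For $c\in K'$, the set $L_c(S)$ has four elements if $\pi_c(S)=\star$ and two otherwise. For $c\in K''$, the corresponding numbers are two and one. Therefore
$$|L(S)|=2^{|K'|+\mathrm{fr}(S)},\qquad |H(T)|\le2^{|K''|}.$$
By (1), the sizes of all these products sum to at most $2^k(2^{|K'|}+2^{|K''|})=O(2^{3k/2})$.

For every tuple occurring in some $H(T)$, store in a balanced search tree the largest $|T^\oplus|$ among those $T$. For each $S\in\mathcal P$, look up all tuples of $L(S)$. The largest value found is
$$\max\{\,|T^\oplus| : T\in\mathcal P,\ S^\oplus\subseteq T^\oplus\,\},$$
and $S$ is semi-stable iff this equals $|S^\oplus|$. The total time is $O^*(2^{3k/2})$. ∎
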